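# Gibbs Gradient Descent: A Short Proof of Finite-Particle Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs gradient descent optimizes the parameter of a Gibbs distribution while $n$ Langevin particles sample from it. Zekri, Korba and Boullé (2026) bound the time-averaged squared gradient of a nonconvex objective along this dynamics by $C(1/n+1/T^{1-\delta})$. We give a short proof of this bound under the same hypotheses and for all the stepsizes they allow. The idea is to round the parameter to a grid of mesh $n^{-1/2}$ and to condition on the rounded values. The relative entropy of the particles then satisfies one scalar recursion, and the decrease of the objective pays for the conditioning. This also handles the dependence between particles and parameter, which two steps of the original proof overlook. The infinite-particle and asymptotic convergence bounds follow from the same argument.

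## 1 Introduction

Let $\pi(\theta)\propto e^{-V(\cdot,\theta)}$ be a family of Gibbs distributions on $\mathbb R^d$. Fitting an energy-based model, or tuning a sampler for a reward, leads to a possibly nonconvex problem

$$\min_{\theta\in\mathbb R^p}\ \ell(\theta):=\mathcal F(\pi(\theta)),\qquad \mathcal F\ge 0. \tag{1}$$

The gradient is assumed to have the form $\nabla\ell(\theta)=\Gamma(\pi(\theta),\theta)$ for a map $\Gamma:\mathcal P(\mathbb R^d)\times\mathbb R^p\to\mathbb R^p$.

**Gibbs gradient descent (GGD).** The method of Marion et al. (2025) evaluates $\Gamma$ at the current law $p_t$ of a Langevin process, without waiting for equilibrium:

$$\mathrm dX_t=-\nabla_1V(X_t,\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \dot\theta_t=-\varepsilon_t\Gamma(p_t,\theta_t). \tag{2}$$

An implementation replaces $p_t$ by the empirical measure $p_t^{(n)}=\frac1n\sum_{i=1}^n\delta_{X_t^i}$:

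$$\mathrm dX^i_t=-\nabla_1V(X^i_t,\theta^{(n)}_t)\,\mathrm dt+\sqrt2\,\mathrm dB^i_t,\qquad \dot\theta^{(n)}_t=-\varepsilon_t\Gamma(p^{(n)}_t,\theta^{(n)}_t). \tag{3}$$

The Brownian motions are independent, the particles start i.i.d. with law $p_0$, and the initial parameter $\theta_0$ is deterministic. The difficulty in Eq. (3) is that the target $\pi(\theta_t^{(n)})$ is chosen by the particles that are meant to sample it.

**Contributions.**

1) We prove the finite-particle theorem of Zekri et al. (2026, Thm. 3.2) from a descent identity and one entropy recursion. Their proof uses Fokker–Planck equations, a transport inequality, symmetrization and Grönwall's lemma. Ours replaces these by Girsanov's theorem and textbook consequences of the log-Sobolev inequality, and never differentiates an entropy.

2) The proof does not treat the interacting particles as independent. It thereby closes two gaps in the original argument (Remark 3.1).

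3) Their other two convergence theorems (Thms. 3.1 and 3.3) follow in a few more lines.

**Organization of the paper.** Section 2 covers earlier work and the assumptions, and Section 3 states the results. Appendix A proves three short lemmas, and Appendix B proves the theorems.

## 2 Preliminaries

### 2.1 Related work

Marion et al. (2025) analyzed Eq. (2) for $\varepsilon_t=\min(1,t^{-1/2})$ and left Eq. (3) open. The theorems below are due to Zekri et al. (2026), whose argument is the only earlier one we know for the finite-particle bound. Like both papers, we control the gradient error by a relative entropy. Finite-particle bounds for related systems are known under strong concavity (Caprio et al., 2025) or joint contractivity (Zhang and Akyildiz, 2026). Neither is assumed here.

Several of our ingredients are borrowed. Xin et al. (2026) alternate contraction with a change of target to track deterministic targets in Rényi divergence. Lemma A.1 is an integrated form of the estimate behind Vempala and Wibisono (2019), and the two tools in its proof also appear in Chewi et al. (2021). Lemma A.2 is an instance of the weak triangle inequality (see Altschuler and Chewi, 2024). Lemma A.3 is the device by which Dupuis and Ellis (1997) prove Sanov's theorem.

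Banerjee et al. (2025) use the joint entropy relative to a product target for Stein variational gradient descent. Charging a data-dependent choice by its information content comes from Russo and Zou (2016) and Xu and Raginsky (2017). Keeping the squared step in the descent identity is standard in nonconvex optimization (e.g., Li et al., 2021). What we add is the rounding of the parameter, which lets these tools apply to Eq. (3).

### 2.2 Regularity assumptions

The assumptions are those of Zekri et al. (2026). The potential is $C^1$ in $x$ and differentiable in $\theta$, and $\nabla_2V(\cdot,\theta)$ is $L_X$-Lipschitz for every $\theta$. We write $|\cdot|$ for Euclidean norms and $\rho(f)=\int f\,\mathrm d\rho$.

**Definition 2.1 (Lipschitz conditions).** *The map $\Gamma$ is $\sqrt{\mathrm{KL}}$-Lipschitz, respectively $H^{-s}$-Lipschitz, if for all $\rho,\nu,\theta$,*

$$|\Gamma(\rho,\theta)-\Gamma(\nu,\theta)|\le L_\Gamma\sqrt{\mathrm{KL}(\rho\|\nu)},\quad\text{respectively}\quad |\Gamma(\rho,\theta)-\Gamma(\nu,\theta)|\le L_s\|\rho-\nu\|_{H^{-s}}. \tag{4}$$

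We always take $s>d/2$. All Dirac masses then have the same finite norm $\kappa$ in the Hilbert space $H^{-s}(\mathbb R^d)$. By Pinsker's inequality, the second condition implies the first.

**Definition 2.2 (Log-Sobolev inequality).** *A probability measure $\nu$ satisfies $\mathrm{LSI}(\mu)$, with $\mu>0$, if $2\mu\,\mathrm{KL}(\rho\|\nu)\le\int|\nabla\log\frac{\mathrm d\rho}{\mathrm d\nu}|^2\,\mathrm d\rho$ for all $\rho\ll\nu$.*

We also adopt three conventions that the original proof uses tacitly. The dynamics has a global adapted solution. The chain rule holds for $\ell$ along this solution, as it does whenever $\ell\in C^1$. Finally, $\mathrm{KL}(p_0\|\pi(\theta_0))$ is finite; this number enters their constant and ours.

## 3 Analysis of Gibbs Gradient Descent

Throughout, $\varepsilon_t=\min(\varepsilon,t^{-\delta})$ with $\varepsilon>0$ and $0\le\delta<1$, and we require

$$\delta>0\qquad\text{or}\qquad 6\,\varepsilon^2L_\Gamma^2L_X^2<\mu^3. \tag{5}$$

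For $\delta=0$, Zekri et al. (2026) require $\varepsilon<2\mu^2/D$, where

$$D=(L_\Gamma\sqrt{\mu/2}+L_X)^2+7L_X^2=\tfrac\mu2L_\Gamma^2+8L_X^2+\sqrt{2\mu}\,L_\Gamma L_X\ \ge\ 5\sqrt\mu\,L_\Gamma L_X .$$

Their condition gives $\varepsilon^2L_\Gamma^2L_X^2<4\mu^3/25<\mu^3/6$, so it implies Eq. (5).

### 3.1 Infinite-particle case

**Theorem 3.1 (Ideal flow).** *Consider Eq. (2). Assume that $\Gamma$ is $\sqrt{\mathrm{KL}}$-Lipschitz, that $\pi(\theta_t)$ satisfies $\mathrm{LSI}(\mu)$ for every $t\ge0$, and that Eq. (5) holds. There is a constant $C$ such that, for all $T>0$,*

$$\frac1T\int_0^T|\nabla\ell(\theta_t)|^2\,\mathrm dt\le\frac{C}{T^{1-\delta}}.$$

### 3.2 Finite-particle case

The main result is the following.

**Theorem 3.2 (Particle system).** *Consider Eq. (3). Assume that $\Gamma$ is $H^{-s}$-Lipschitz, with induced $\sqrt{\mathrm{KL}}$-Lipschitz constant $L_\Gamma$. Assume that $\pi(\theta^{(n)}_t)$ almost surely satisfies $\mathrm{LSI}(\mu)$ for every $t\ge0$, and that Eq. (5) holds. There is a constant $C$, independent of $n\ge1$ and $T>0$, such that*

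$$\frac1T\int_0^T\mathbb E|\nabla\ell(\theta^{(n)}_t)|^2\,\mathrm dt\le C\left(\frac1n+\frac1{T^{1-\delta}}\right).$$

To treat both systems together, we drop the superscript on $\theta_t^{(n)}$ and read $1/n$ as $0$ for Eq. (2). Let $G_t$ be the gradient estimate in use, so that $\dot\theta_t=-\varepsilon_tG_t$. Let $e_t=G_t-\nabla\ell(\theta_t)$ be its error. The key estimate bounds this error by the speed of the parameter.

**Proposition 3.1 (Tracking).** *Assume the Lipschitz and log-Sobolev hypotheses of either theorem. For every $\gamma>6L_\Gamma^2L_X^2/\mu^3$ there is a constant $C_\gamma$, independent of $n$ and $T$, such that*

$$\int_0^T\mathbb E|e_t|^2\,\mathrm dt\le\gamma\int_0^T\mathbb E|\dot\theta_t|^2\,\mathrm dt+C_\gamma\left(1+\frac Tn\right).$$

**Remark 3.1 (Dependence in the original proof).** Zekri et al. (2026) center $p_t^{(n)}$ at the marginal law $q_{t,n}$ of one particle. Two steps of that argument are not justified as written.

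First, their Lemma D.1 applies the symmetrization inequality to dependent particles. Exchangeability does not suffice for this. If $X^1=\dots=X^n$ is a nonconstant random variable, then $n\,\mathbb E\|p^{(n)}-\mathrm{Law}(X^1)\|_{H^{-s}}^2$ grows linearly in $n$, whereas the symmetrized bound is constant.

Second, after their Eq. (18), the deterministic law $q_{t,n}$ is taken to solve a Fokker–Planck equation with the random drift $-\nabla_1V(x,\theta_t)$. The correct drift is the conditional expectation of this quantity given $X_t^1=x$.

Our proof uses neither step.

### 3.3 Asymptotic number of particles regime

**Corollary 3.1.** *With the hypotheses and the constant of Theorem 3.2,*

$$\frac1T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2\,\mathrm dt\le\frac{2C}{T^{1-\delta}}+u_n(T),$$

*where $u_n(T)=C\max(0,\,1/n-1/T^{1-\delta})$ vanishes for $n\ge T^{1-\delta}$.*

Indeed, $C/n\le C/T^{1-\delta}+u_n(T)$. The corollary implies Theorem 3.3 of Zekri et al. (2026), which asks only that $nu_n(T)\to0$ for fixed $T$ and allows an additional nonnegative covariance term on the right.

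## 4 Conclusion

The particles of GGD interact only through a parameter in $\mathbb R^p$. Recording a displacement $\Delta\theta$ to precision $n^{-1/2}$ costs, per particle, an arbitrarily small multiple of $|\Delta\theta|^2$ plus $O(1/n)$ in entropy. The decrease of the objective absorbs the first term. The second has the order of the finite-particle error.

**Limitations.** The proof is in continuous time and does not optimize constants. We do not address the central limit theorem, the lower bound or the control variates of Zekri et al. (2026).

# Appendix

## A Technical lemmas for proofs

We use Girsanov's theorem for bounded drifts and the following classical facts.

Relative entropy is convex, satisfies the chain rule, and obeys

$$\rho(f)\le \mathrm{KL}(\rho\|\nu)+\log\nu(e^f)\qquad\text{whenever }\nu(e^{|f|})<\infty. \tag{6}$$

Moreover, $\mathrm{KL}(\rho\|\nu)$ is the supremum of $\rho(f)$ over bounded $f$ with $\nu(e^f)=1$ (Dupuis and Ellis, 1997).

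If $\nu\propto e^{-U}$ satisfies $\mathrm{LSI}(\mu)$, then so does $\nu^{\otimes n}$, and the inequalities of Herbst and Gross hold (Bakry et al., 2014, Chap. 5):

$$\log\nu(e^{f})\le\nu(f)+\frac{\|f\|_{\mathrm{Lip}}^2}{2\mu}, \tag{7}$$

$$\|P_tf\|_{L^r(\nu)}\le\|f\|_{L^2(\nu)},\qquad r=1+e^{2\mu t}. \tag{8}$$

Here $P_t$ is the semigroup of the Langevin equation $\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$, whose solution is unique in law for $U\in C^1$.

**Lemma A.1 (Contraction).** *Let $\nu\propto e^{-U}$ satisfy $\mathrm{LSI}(\mu)$, with $U\in C^1$. Let $\mathrm dX_t=(b_t-\nabla U(X_t))\,\mathrm dt+\sqrt2\,\mathrm dB_t$, with $b$ bounded and progressively measurable. Then $\rho_t=\mathrm{Law}(X_t)$ satisfies*

$$\mathrm{KL}(\rho_t\|\nu)\le e^{-\mu t}\,\mathrm{KL}(\rho_0\|\nu)+\frac12\,\mathbb E\int_0^t|b_u|^2\,\mathrm du.$$

*Proof.* Girsanov's theorem gives a probability $\mathbb Q$ under which $X$ solves the Langevin equation on $[0,t]$, with $\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac14\mathbb E\int_0^t|b_u|^2\,\mathrm du$. Take a bounded $f$ with $\nu(e^f)=1$, and set $g=P_t(e^{f/2})$. Then $\mathbb E_{\mathbb Q}[e^{f(X_t)/2}/g(X_0)]=1$, and $\nu(g^r)\le1$ by Eq. (8). Two applications of Eq. (6) give

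$$\tfrac12\rho_t(f)\le\rho_0(\log g)+\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac1r\mathrm{KL}(\rho_0\|\nu)+\mathrm{KL}(\mathbb P\|\mathbb Q).$$

Take the supremum over $f$ and use $r\ge2e^{\mu t}$. □

**Lemma A.2 (Change of target).** *The function $V(\cdot,\theta')-V(\cdot,\theta)$ is $L_X|\theta'-\theta|$-Lipschitz. If $\pi(\theta)$ satisfies $\mathrm{LSI}(\mu)$ and $0<\lambda<1$, then every law $\rho$ on $(\mathbb R^d)^n$ satisfies*

$$\mathrm{KL}(\rho\|\pi(\theta')^{\otimes n})\le\frac1\lambda\,\mathrm{KL}(\rho\|\pi(\theta)^{\otimes n})+\frac{nL_X^2|\theta'-\theta|^2}{2\mu(1-\lambda)}.$$

*Proof.* The first claim is the mean value theorem for $\theta\mapsto V(x,\theta)-V(x',\theta)$.

For the second, put $\nu=\pi(\theta)^{\otimes n}$ and $c=nL_X^2|\theta'-\theta|^2/(2\mu)$. We may assume $K=\mathrm{KL}(\rho\|\nu)<\infty$. Let $W$ be $\sum_i[V(x_i,\theta')-V(x_i,\theta)]$ minus its mean under $\nu$. By Eq. (7), $\log\nu(e^{aW})\le ca^2$ for all real $a$. For $a>0$, Eq. (6) then gives $\rho(W)\le K/a+ca$. Hence

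$$\mathrm{KL}(\rho\|\pi(\theta')^{\otimes n})=K+\rho(W)+\log\nu(e^{-W})\le(1+1/a)K+(1+a)c.$$

Choose $a=\lambda/(1-\lambda)$. □

**Lemma A.3 (Dependent samples).** *Let $(X^1,\dots,X^n)$ have any law $\rho$ on $(\mathbb R^d)^n$, and let $\pi\in\mathcal P(\mathbb R^d)$. Set $q^i=\mathrm{Law}(X^i\mid X^1,\dots,X^{i-1})$ and $q=\frac1n\sum_iq^i$. Then*

$$\mathbb E\Big\|\frac1n\sum_i\delta_{X^i}-q\Big\|_{H^{-s}}^2\le\frac{\kappa^2}n,\qquad \mathbb E\,\mathrm{KL}(q\|\pi)\le\frac1n\mathrm{KL}(\rho\|\pi^{\otimes n}).$$

*Proof.* The terms $\delta_{X^i}-q^i$ are martingale differences in $H^{-s}$. They are therefore orthogonal, and each has second moment at most $\kappa^2$. This gives the first bound. The second follows from convexity and the chain rule $\sum_i\mathbb E\,\mathrm{KL}(q^i\|\pi)=\mathrm{KL}(\rho\|\pi^{\otimes n})$. □

## B Proofs of the GGD convergence results

**Roadmap of the proof.** The decrease of the loss controls both the true gradient and the speed of the parameter, up to the error $e_t$ (Section B.1). The error is in turn controlled by the speed (Section B.2). Section B.3 combines the two estimates.

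### B.1 Evolution of the loss

Any two probability measures have relative entropy at most $\log2<1$ with respect to their midpoint. Hence Eq. (4) gives $|e_t|\le2L_\Gamma$. Next,

$$-2\frac{\mathrm d}{\mathrm dt}\ell(\theta_t)=2\varepsilon_t\langle\nabla\ell(\theta_t),G_t\rangle=\varepsilon_t\big(|\nabla\ell(\theta_t)|^2+|G_t|^2-|e_t|^2\big),$$

and therefore

$$\int_0^T\varepsilon_t\big(|\nabla\ell(\theta_t)|^2+|G_t|^2\big)\,\mathrm dt=2\big(\ell(\theta_0)-\ell(\theta_T)\big)+\int_0^T\varepsilon_t|e_t|^2\,\mathrm dt. \tag{9}$$

Since $\ell\ge0$, this yields the almost sure bound

$$\int_0^T|\dot\theta_t|^2\,\mathrm dt\le2\varepsilon\,\ell(\theta_0)+4\varepsilon^2L_\Gamma^2T. \tag{10}$$

### B.2 Proof of Proposition 3.1: tracking

Consider Eq. (3), and write $\mathbf X_t=(X_t^1,\dots,X_t^n)$. Let $h\in(0,1]$, to be chosen independently of $n$ and $T$. Put $N=\lceil T/h\rceil$ and $t_k=\min(kh,T)$. For $0\le k<N$, set

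$$A_k=\int_{t_k}^{t_{k+1}}\mathbb E|\dot\theta_t|^2\,\mathrm dt,\qquad A=\sum_{k<N}A_k.$$

Constants $C$ are independent of $h,k,n,T$, while constants $C_h$ may depend on $h$. We write $R_k$ for any remainder of the form $ChA_k+C_h/n$. All three may change from line to line.

**Rounding the parameter.** Let $J_k=\lfloor\sqrt n\,\theta_{t_k}\rfloor\in\mathbb Z^p$ index the grid cube of side $n^{-1/2}$ that contains $\theta_{t_k}$. In each cube that contains a parameter whose Gibbs measure satisfies $\mathrm{LSI}(\mu)$, fix one such parameter, taking $\theta_0$ in its own cube. Let $\vartheta_k$ be the parameter fixed in cube $J_k$.

Then $|\vartheta_k-\theta_{t_k}|^2\le p/n$. For $t\in[t_k,t_{k+1}]$, Cauchy–Schwarz gives

$$\mathbb E|\theta_t-\theta_{t_k}|^2\le hA_k,\qquad\text{hence}\qquad\mathbb E|\theta_t-\vartheta_k|^2\le R_k. \tag{11}$$

By Eq. (10), the parameter stays in a deterministic ball up to time $T$. So $\mathcal G_k=\sigma(J_0,\dots,J_k)$ has finitely many atoms of positive probability. Define

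$$y_k(t)=\frac1n\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf X_t\mid\mathcal G_k)\,\big\|\,\pi(\vartheta_k)^{\otimes n}\big),\qquad y_k=y_k(t_k).$$

In particular, $y_0=\mathrm{KL}(p_0\|\pi(\theta_0))$. We pass from $y_k$ to $y_{k+1}$ by updating in turn the time, the conditioning and the target.

**Advancing time.** Condition on an atom of $\mathcal G_k$. This event is determined by time $t_k$, so the later increments of the $B^i$ remain Brownian, and $\vartheta_k$ is now fixed. By Lemma A.2, the drift of $\mathbf X$ differs from the Langevin drift for $\pi(\vartheta_k)^{\otimes n}$ by a bounded process $b$ with $|b_t|^2\le nL_X^2|\theta_t-\vartheta_k|^2$. Apply Lemma A.1, average over atoms, and use Eq. (11):

$$y_k(t)\le e^{-\mu(t-t_k)}y_k+R_k,\qquad t\in[t_k,t_{k+1}]. \tag{12}$$

**Revealing the next cube.** Let $k\le N-2$, and again condition on an atom of $\mathcal G_k$. Let $w_j$ be the probability that $J_{k+1}-J_k=j$. When $w_j>0$, let $\rho_j$ be the law of $\mathbf X_{t_{k+1}}$ given this further event. Put $\rho=\sum_jw_j\rho_j$ and $\nu=\pi(\vartheta_k)^{\otimes n}$. The bound $\rho_j\le\rho/w_j$, followed by Jensen's inequality, gives

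$$\begin{aligned}\sum_jw_j\mathrm{KL}(\rho_j\|\nu)&\le\mathrm{KL}(\rho\|\nu)+\sum_jw_j\log\frac1{w_j}\\&\le\mathrm{KL}(\rho\|\nu)+h\sum_jw_j|j|^2+\log\sum_{j\in\mathbb Z^p}e^{-h|j|^2}.\end{aligned}$$

Also $\mathbb E|J_{k+1}-J_k|^2\le2nhA_k+2p$ by Eq. (11). Averaging over atoms and dividing by $n$, we find that replacing $\mathcal G_k$ by $\mathcal G_{k+1}$ in $y_k(t_{k+1})$ adds at most $R_k$.

**Moving the target.** Take $\lambda=e^{-\mu h/2}$, so that $h/(1-\lambda)\le2/\mu+h$. Young's inequality and Eq. (11) give $\mathbb E|\vartheta_{k+1}-\vartheta_k|^2\le(1+h)hA_k+C_h/n$. Apply Lemma A.2 on each atom of $\mathcal G_{k+1}$. With the two previous steps, this gives the recursion

$$y_{k+1}\le\frac{\lambda^2y_k+R_k}{\lambda}+\frac{L_X^2\,\mathbb E|\vartheta_{k+1}-\vartheta_k|^2}{2\mu(1-\lambda)}\le\lambda y_k+\frac{L_X^2}{\mu^2}A_k+R_k. \tag{13}$$

In particular, every $y_k$ is finite. Sum over $k\le N-2$, rearrange, and multiply by $h/(1-\lambda)$. Since $N-1\le T/h$, we obtain

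$$h\sum_{k<N}y_k\le\Big(\frac{2L_X^2}{\mu^3}+Ch\Big)A+C_h\Big(1+\frac Tn\Big). \tag{14}$$

**Bounding the gradient error.** Fix $t\in[t_k,t_{k+1}]$, and apply Lemma A.3 to $\mathbf X_t$ on each atom of $\mathcal G_k$. This gives a random measure $q_t$ with

$$\mathbb E\|p_t^{(n)}-q_t\|_{H^{-s}}^2\le\kappa^2/n,\qquad\mathbb E\,\mathrm{KL}(q_t\|\pi(\vartheta_k))\le y_k(t).$$

Use Eq. (4), then Lemma A.2 for one particle with $\lambda=2/3$. Almost surely,

$$\begin{aligned}|e_t|^2&\le2L_s^2\|p_t^{(n)}-q_t\|_{H^{-s}}^2+2L_\Gamma^2\,\mathrm{KL}(q_t\|\pi(\theta_t))\\&\le2L_s^2\|p_t^{(n)}-q_t\|_{H^{-s}}^2+3L_\Gamma^2\,\mathrm{KL}(q_t\|\pi(\vartheta_k))+C|\theta_t-\vartheta_k|^2.\end{aligned} \tag{15}$$

By Eqs. (11) and (12), $\mathbb E|e_t|^2\le3L_\Gamma^2y_k+R_k$. Integrating in time and using Eq. (14),

$$\int_0^T\mathbb E|e_t|^2\,\mathrm dt\le\Big(\frac{6L_\Gamma^2L_X^2}{\mu^3}+Ch\Big)A+C_h\Big(1+\frac Tn\Big). \tag{16}$$

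Choose $h$ so small that the coefficient of $A$ is at most $\gamma$. This proves the proposition for Eq. (3).

**The ideal flow.** For Eq. (2), run the same argument with $n$ independent copies of $X$. The parameter is deterministic, so $\mathcal G_k$ is trivial and $q_t=p_t$. Since $G_t=\Gamma(p_t,\theta_t)$, Eq. (15) holds without the $H^{-s}$ term, and only the $\sqrt{\mathrm{KL}}$-Lipschitz condition is needed. Thus Eq. (16) holds for every $n$, and we let $n\to\infty$. □

### B.3 Proof of Theorems 3.1 and 3.2

By Eq. (5), we can fix $\gamma>6L_\Gamma^2L_X^2/\mu^3$ and $\tau\ge0$ such that $\gamma\varepsilon_t^2\le1$ for all $t\ge\tau$. Proposition 3.1 states that

$$F(T):=\int_0^T\Big(\mathbb E|e_t|^2-\gamma\varepsilon_t^2\,\mathbb E|G_t|^2-\frac{C_\gamma}n\Big)\mathrm dt\le C_\gamma\qquad\text{for all }T.$$

As $\varepsilon_t$ is nonincreasing, integration by parts gives

$$\int_0^T\varepsilon_tF'(t)\,\mathrm dt=\varepsilon_TF(T)-\int_0^T\dot\varepsilon_tF(t)\,\mathrm dt\le\varepsilon C_\gamma.$$

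Insert this into the expectation of Eq. (9):

$$\int_0^T\varepsilon_t\,\mathbb E|\nabla\ell(\theta_t)|^2\,\mathrm dt\le2\ell(\theta_0)+\varepsilon C_\gamma+\frac{C_\gamma}n\int_0^T\varepsilon_t\,\mathrm dt+\int_0^T\varepsilon_t(\gamma\varepsilon_t^2-1)\,\mathbb E|G_t|^2\,\mathrm dt.$$

The last integrand is nonpositive for $t\ge\tau$. Its integral is therefore at most $\gamma\varepsilon\,\mathbb E\int_0^\tau|\dot\theta_t|^2\,\mathrm dt$, which Eq. (10) bounds independently of $n$ and $T$. Since $\int_0^T\varepsilon_t\,\mathrm dt\le T^{1-\delta}/(1-\delta)$, we get

$$\varepsilon_T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2\,\mathrm dt\le C\Big(1+\frac{T^{1-\delta}}n\Big).$$

**Case $T\ge1$.** Divide by $T\varepsilon_T\ge\min(\varepsilon,1)\,T^{1-\delta}$.

**Case $T<1$.** Because $\ell$ is nonnegative and differentiable at $\theta_0$, there is $M$ with $\ell(\theta_0)-\ell(\theta)\le M|\theta-\theta_0|$ for all $\theta$. Thus $2(\ell(\theta_0)-\ell(\theta_T))\le\int_0^T\varepsilon_t(M^2+|G_t|^2)\,\mathrm dt$, and Eq. (9) gives

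$$\min(\varepsilon,1)\int_0^T|\nabla\ell(\theta_t)|^2\,\mathrm dt\le(M^2+4L_\Gamma^2)\,\varepsilon T.$$

The time average is then at most a constant $C$, and $C\le C/T^{1-\delta}$. □
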